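# Spectral convergence of landmark diffusion: a short proof by counting points and comparing with the heat semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roseland is a spectral embedding algorithm in which a random walk on the data passes through a small set of landmarks at every step. Shen and Wu proved that, for a suitably designed landmark density, its eigenvalues and eigenfunctions converge to those of the Laplace–Beltrami operator, the eigenfunctions in $L^\infty$, with a rate. We give a short self-contained proof. Randomness enters once, through Chernoff's bound for the number of points in a cell. The eigenvalues come from the min–max principle, and the $L^\infty$ bound from a telescoping sum. The hypotheses are weaker than the original ones, the error bounds are smaller, and the constants do not depend on the number of eigenpairs.

*Keywords:* graph Laplacian, diffusion maps, landmark, Roseland, spectral convergence.

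## 1. Introduction

The diffusion map [8] embeds a point cloud by the leading eigenvectors of an $n\times n$ transition matrix, which is expensive when $n$ is large. Roseland [14] routes the diffusion through $m\ll n$ landmarks, so that only an $n\times m$ matrix has to be decomposed. Its geometric justification is the spectral convergence theorem of Shen and Wu [15, Theorem 5]. This paper gives a simpler proof of that theorem.

### 1.1. Related work – landmark diffusion

The proof in [15] has two parts. The population operator is compared with the Laplacian by adapting a long proposition of Dunson, Wu and Wu [9], to which the reader is referred for details. The sampling error is treated in the framework of [16], using Glivenko–Cantelli classes, entropy integrals, collectively compact convergence and a resolvent bound for spectral projections. Landmarks have since been used for alternating diffusion [19] and vector diffusion maps [20], and there is an incremental version of Roseland [13]. We know of no other proof of the theorem.

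### 1.2. Related work – spectral convergence without landmarks

Several of our ingredients come from work on ordinary graph Laplacians.

Comparison of the Gaussian kernel with the heat kernel goes back to Belkin and Niyogi [2] and is used in [1, 6, 9, 17]. The closest in spirit is Wahl [17], who combines it with the Weyl and Davis–Kahan inequalities to obtain eigenvalue and $\ell^2$ bounds under uniform sampling. The representation of vectors by step functions is taken from [3, 10]. Its control by cell counts and Chernoff's bound is taken from Calder and García Trillos [4].

Besides [9], $L^\infty$ rates were obtained by Wormell and Reich [18] on flat tori, using Hardy spaces, and by Calder, García Trillos and Lewicka [5] for compactly supported kernels. The latter upgrade $L^2$ convergence to $L^\infty$ through Lipschitz estimates proved by coupling random walks. An upgrade of this kind also appears in [1]. We follow the same plan with a more elementary upgrade. It sums one-step errors in the supremum norm, a classical device that Cheng and Wu [7] use to approximate diffusion semigroups.

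### 1.3. Our contribution

The simplification rests on three observations.

1. The Roseland kernel is built from positive functions by products, quotients and averages. Relative errors pass through these operations, so cell counts control the whole kernel pointwise. The dependence created by shared landmarks needs no analysis.
2. One integration by parts in the landmark variable puts the symmetrized population operator within $O(\epsilon)$ of the heat operator, on both $L^2$ and $L^\infty$.
3. An error of this size is as large as the eigengaps. It is nevertheless harmless once it is $O(\epsilon^2)$ on smooth functions.

No result of [9] or [15] is used. The textbook facts we rely on are stated in Appendix A.1. The noise robustness theorem of [15] is a separate result and is not treated here.

### 1.4. Organization of the paper

Section 2 recalls the algorithm. Section 3 states the theorem and shows that it contains the one in [15]. Section 4 is a brief discussion. The complete proof is in Appendices A and B.

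## 2. Summary of the Roseland algorithm

Take data $x_1,\dots,x_n$ and landmarks $y_1,\dots,y_m$ on a $d$-dimensional submanifold $M\subset\mathbb R^q$, and a bandwidth $\epsilon>0$. Put

$$g_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t},\qquad g=g_{\epsilon/4}.$$

Thus $g$ is the kernel $e^{-|x-y|^2/\epsilon}$ of [15], times a constant that cancels on normalization. Define

$$\widehat K(x,y)=\frac1m\sum_{k=1}^m g(x,y_k)g(y_k,y),\qquad \widehat d(x)=\frac1n\sum_{j=1}^n\widehat K(x,x_j).$$

Let $W_{ij}=\widehat K(x_i,x_j)$ and $D=\operatorname{diag}(n\widehat d(x_i))$. Roseland embeds the data by the leading eigenvectors of $D^{-1}W$. This matrix is similar to the positive semidefinite matrix $D^{-1/2}WD^{-1/2}$. We list its eigenvalues as $\mu_1\ge\mu_2\ge\dots\ge0$, and set $\mu_i=0$ for $i>n$.

Eigenvectors are extended to $M$ by the operator

$$\widehat Tf(x)=\frac1{n\widehat d(x)}\sum_{j=1}^n\widehat K(x,x_j)f(x_j),\qquad f\in C(M).$$

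The function $\widehat Tf$ depends only on the values of $f$ at the data, where $\widehat T$ acts as $D^{-1}W$. So for $\mu\ne0$, restriction to the data is a bijection between the $\mu$-eigenspaces of $\widehat T$ and of $D^{-1}W$.

## 3. Asymptotic behavior under the manifold setup

### 3.1. Manifold model

Let $M$ be smooth, compact, connected and without boundary, with the induced metric and volume measure $dV$. The data are i.i.d. with density $p=p_X$, and the landmarks are i.i.d. with density $p_Y$. Both densities are positive and $C^4$. We impose the design condition of [15], $2\nabla p_X/p_X+\nabla p_Y/p_Y=0$. Equivalently,

$$p_Y=c_0\,p^{-2}\quad\text{for a constant }c_0>0. \tag{1}$$

The two samples need not be independent of each other.

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, with eigenfunctions $u_i$ orthonormal in $L^2(M,dV)$. For $K\in\mathbb N$ put

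$$\Gamma_K=\min_{i\le K}\operatorname{dist}\big(\lambda_i,\sigma(-\Delta)\setminus\{\lambda_i\}\big),\qquad \gamma=\min(\Gamma_K,1),\qquad\Lambda=1+\lambda_K .$$

### 3.2. Spectral convergence

One step of Roseland corresponds to diffusion time $\tau=\epsilon/2$. Set $\widehat\lambda_i=(1-\mu_i)/\tau$. Let $\widehat u_i$ be any eigenfunction of $\widehat T$ for $\mu_i$ with unit norm in $L^2(M,dV)$.

**Theorem 1 (Spectral convergence).** *For each $\mathcal K>0$ there are $\epsilon_0,C>0$, depending only on $M\subset\mathbb R^q$, $p$ and $\mathcal K$, with the following property. Let $K\in\mathbb N$, $2\le m\le n$ and $\zeta=\sqrt{(\log m)/m}$. Suppose that*

$$\epsilon\le\epsilon_0,\qquad \zeta\le\epsilon^d,\qquad \epsilon^{1/4}\Lambda^{d/2+4}\le\mathcal K\gamma. \tag{2}$$

*Then, with probability at least $1-Cm^{-2}$, for every $i\le K$,*

$$|\widehat\lambda_i-\lambda_i|\le C\Big(\epsilon^{3/4}+\frac{\zeta}{\epsilon^{3d/2+1}}\Big), \tag{3}$$

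*and, if $\lambda_i$ is simple, there is a sign $a\in\{\pm1\}$ such that*

$$\|a\widehat u_i-u_i\|_{L^\infty(M)}\le C\Big(\epsilon^{3/4}+\frac{\zeta}{\epsilon^{3d/2+5/4}}\Big). \tag{4}$$

The proof is in Appendix B.

**Remark 1 (Theorem 1 contains [15, Theorem 5]).** Write $\zeta'=(\sqrt{-\log\epsilon}+\sqrt{\log m})/\sqrt m\ge\zeta$. Shen and Wu assume that the eigenvalues are simple, which forces $M$ to be connected. They take $m=n^\beta$ with $0<\beta<1$, $\epsilon\to0$ and $\zeta'/\epsilon^d\to0$. They also require

$$\sqrt\epsilon\le\mathcal K_1\min\Big\{\Big(\frac{\gamma}{\mathcal K_2+\lambda_K^{d/2+5}}\Big)^2,\ \frac1{(2+\lambda_K^{d+1})^2}\Big\},$$

where $\mathcal K_1$ and $\mathcal K_2>1$ depend on the manifold and the densities.

This requirement implies the third condition in (2) with $\mathcal K=2^{d/2+4}\sqrt{\mathcal K_1}$. The other two conditions hold for all large $n$, independently of $K$. The bounds in [15] are $O(\epsilon^{3/4}+\zeta'\epsilon^{-2d-2})$ for eigenvalues and $O(\epsilon^{1/2}+\zeta'\epsilon^{-2d-3/2})$ for eigenfunctions, with probability $1-O(m^{-2})$. They follow term by term from (3) and (4).

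**Remark 2 (Normalization).** The statement in [15] is written for $(I-\widehat T)/\epsilon$. It omits the kernel constant $\mu^{(0)}_{1,2}/d$, which is present in the bias theorem and the proof outline of that paper. For this kernel the constant is $1/2$, which is why we divide by $\tau$.

### 3.3. Idea of the proof

Let $H=e^{\tau\Delta}$. We realize $D^{-1/2}WD^{-1/2}$ as an integral operator $A$ on $M$, whose kernel has small relative error with respect to a deterministic kernel $S$. The difference $S-H$ is $O(\tau)$ in norm and $O(\tau^2)$ on smooth functions.

Split the spectrum of $-\Delta$ at a large multiple of $\Lambda$. The high-frequency block of $S-H$ is too small to move a high mode into the first $K$ places, and the remaining blocks are of order $\tau^2$. This gives convergence in $L^2$.

The eigenfunction error $w$ changes little under one application of $H$. So it is close in $L^\infty$ to $e^{t\Delta}w$ for $t$ of order $1/\Lambda$, and that function is bounded in terms of $\|w\|_2$.

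## 4. Discussion and conclusion

If constants may depend on $K$, the proof bounds both errors by $O(\epsilon+\zeta\epsilon^{-3d/2-1})$. With $\epsilon=((\log m)/m)^{1/(3d+4)}$, both are $O(((\log m)/m)^{1/(3d+4)})$. Optimizing the bounds of [15] gives the smaller exponents $3/(16d+22)$ for eigenvalues and $1/(8d+8)$ for eigenfunctions. We do not claim that our rate is optimal, and faster rates are known without landmarks [5, 6, 18].

The samples enter only through the cell counts (11). The conclusions therefore also hold for deterministic data or landmarks with those counts.

## Appendix A. Technical background for the proof

Until Section B.4, all constants and smallness thresholds depend only on $M\subset\mathbb R^q$ and $p$. All $O(\cdot)$ terms are uniform over $M$.

### A.1. Standard facts

We use one letter for an integral operator on $(M,dV)$ and for its kernel, and put

$$\|B\|=\sup_x\int_M|B(x,y)|\,dV(y).$$

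This norm is submultiplicative, and $\|Bf\|_\infty\le\|B\|\|f\|_\infty$. For a continuous kernel it equals the supremum of $\|Bf\|_\infty$ over smooth $f$ with $|f|\le1$. The operator norm on $L^2$ is written $\|B\|_{\rm op}$.

* **Schur's test.** If the kernel is symmetric, then $\|B\|_{\rm op}\le\|B\|$.
* **Min–max.** For compact self-adjoint $B$ on $L^2(M)$, the number $\sup_{\dim F=i}\min_{f\in F,\|f\|_2=1}\langle Bf,f\rangle$ is the $i$-th largest positive eigenvalue, or $0$ if there is none. It is $1$-Lipschitz in $\|\cdot\|_{\rm op}$.
* **Chernoff's bound.** If $Z$ is binomial and $0<s\le1$, then $\mathbb P(|Z-\mathbb EZ|>s\,\mathbb EZ)\le2e^{-s^2\mathbb EZ/3}$.
* **Maximum principle** [11]. We have $\|e^{t\Delta}\|=1$. If $w$ is continuous on $[0,1]\times M$, smooth for $t>0$, zero at $t=0$, and $|(\partial_t-\Delta)w|\le c$, then $|w|\le ct$.
* **Sobolev embedding** [11]. With $\alpha=d/4+1$, we have $\|f\|_{C^k}\le C\|(I-\Delta)^{\alpha+k/2}f\|_2$ for $k=0,4$.

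Expanding in eigenfunctions, the last fact gives, for $L\ge1$, $k=0,4$ and $0<t\le1$,

$$\|f\|_{C^k}\le CL^{\alpha+k/2}\|f\|_2\quad\text{if }f\in\operatorname{span}\{u_j:\lambda_j\le L\}, \tag{5}$$

$$\|e^{t\Delta}f\|_\infty\le Ct^{-\alpha}\|f\|_2\quad\text{if }f\in L^2. \tag{6}$$

### A.2. The Gaussian kernel on a submanifold

Let $G_t$ be the operator with kernel $g_t$. Part (b) below is the familiar expansion from [8]. Part (c) is the classical parametrix idea (see [12]), applied with the ambient distance.

**Lemma 1.** *There is a smooth function $\omega$ on $M$ such that, for $0<t\le1$:*

(a) $\int_M g_t(x,y)|x-y|^k\,dV(y)\le Ct^{k/2}$ *for $k=0,2,4$;*

(b) $G_tf=f+O(t\|f\|_{C^2})$ *and* $G_tf=f+t(\Delta f+\omega f)+O(t^2\|f\|_{C^4})$;

(c) $\|G_t-e^{t\Delta}\|\le Ct$.

*Proof.* By compactness there is $r>0$ such that, near each $x$, the manifold is a graph

$$\psi(v)=x+v+\eta(v),\qquad v\in T_xM,\quad |v|<3r,$$

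and $M\setminus\psi(\{|v|<r\})$ is at distance at least $r$ from $x$. Here $\eta(v)\perp T_xM$, $\eta(0)=0$, $D\eta(0)=0$, and the derivatives of $\eta$ are bounded uniformly in $x$. In this chart the metric is $I+O(|v|^2)$, the volume density is $J=1+O(|v|^2)$, and $|\psi(v)-x|^2=|v|^2+|\eta(v)|^2$. Points outside $\psi(\{|v|<r\})$ contribute an amount exponentially small in $1/t$ to our integrals. Scaling $v$ by $\sqrt t$ proves (a).

For (b), take a smooth cutoff $\chi$, equal to $1$ for $|v|\le r$ and supported in $|v|<2r$. Cut $\eta$ off smoothly outside $|v|\le2r$. Then $G_tf(x)=\Phi(\sqrt t)+O(t^2\|f\|_\infty)$, where

$$\Phi(s)=(4\pi)^{-d/2}\int_{T_xM}e^{-|v|^2/4}\Big[e^{-|\eta(sv)/s|^2/4}(\chi J)(sv)\Big]f(\psi(sv))\,dv .$$

The function $\eta(sv)/s=\int_0^1D\eta(\theta sv)v\,d\theta$ is smooth in $s$, with derivatives bounded by polynomials in $|v|$. Hence $|\Phi^{(k)}(s)|\le C\|f\|_{C^k}$ for $k\le4$. The substitution $v\mapsto-v$ shows that $\Phi$ is even.

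At $s=0$ the bracket has value $1$ and $s$-derivative $0$. Therefore $\Phi(0)=f(x)$ and $\frac12\Phi''(0)=\Delta f(x)+\omega(x)f(x)$. Here $\omega(x)$ is a quadratic expression in the second fundamental form $D^2\eta(0)$, so it is smooth. Taylor's theorem proves (b).

For (c), let $(x-y)^\perp$ be the component of $x-y$ normal to $M$ at $x$. The graph representation gives $|(x-y)^\perp|\le C|x-y|^2$ for all $x,y\in M$. Let $\mathbf h(x)$ be the Laplacian of the inclusion $M\to\mathbb R^q$, which is a normal vector. Then

$$\nabla_x|x-y|^2=2\big(x-y-(x-y)^\perp\big),\qquad \Delta_x|x-y|^2=2d+2\langle(x-y)^\perp,\mathbf h(x)\rangle,$$

and so

$$(\partial_t-\Delta_x)g_t=\Big(\frac{|(x-y)^\perp|^2}{4t^2}+\frac{\langle(x-y)^\perp,\mathbf h(x)\rangle}{2t}\Big)g_t .$$

By (a), $|(\partial_t-\Delta)G_tf|\le C\|f\|_\infty$. For smooth $f$, (b) shows that $G_tf\to f$ uniformly as $t\to0$. The maximum principle applied to $G_tf-e^{t\Delta}f$ proves (c). ∎

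## Appendix B. Proof of Theorem 1 – spectral convergence

Recall that $\tau=\epsilon/2$ and $H=e^{\tau\Delta}$. There are three parts.

* Part 1. Compare the population operator $S$ with $H$.
* Part 2. Compare the Roseland matrix with $S$.
* Part 3. Turn these comparisons into bounds on eigenpairs.

### B.1. Facts for Part 1

Write $G=G_{\epsilon/4}$, and define

$$P(x,y)=\int_M g(x,z)g(z,y)\frac{p(x)p(y)}{p(z)^2}\,dV(z),\qquad b=(P1)^{-1/2},\qquad S(x,y)=b(x)P(x,y)b(y).$$

Both kernels are symmetric and positive, and $Pf=p\,G\big(p^{-2}G(pf)\big)$.

**Proposition 1.** *For small $\epsilon$ we have $b=1+O(\epsilon)$ and $S(x,y)\le C\epsilon^{-d/2}$. Moreover, for all smooth $f$,*

$$\|S-H\|\le C_1\tau,\qquad \|(S-H)f\|_\infty\le C\tau^2\|f\|_{C^4}. \tag{7}$$

*Proof.* Let $\ell=\log p$. Taylor expansion at $z$ gives

$$\frac{p(x)p(y)}{p(z)^2}=1+\langle\nabla\ell(z),x+y-2z\rangle+O\big(|x-z|^2+|y-z|^2\big).$$

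Put $F(z)=g(x,z)g(z,y)$. Its gradient on $M$ is the tangential part of $\tau^{-1}(x+y-2z)F(z)$. So the linear term contributes to $P(x,y)$ the amount

$$\tau\int_M\langle\nabla\ell,\nabla F\rangle\,dV=-\tau\int_MF\,\Delta\ell\,dV.$$

Consequently

$$|P(x,y)-G^2(x,y)|\le C\int_M\big(\tau+|x-z|^2+|y-z|^2\big)g(x,z)g(z,y)\,dV(z). \tag{8}$$

Lemma 1(a) now gives $\|P-G^2\|\le C\tau$, and Lemma 1(c) gives $\|G^2-H\|\le C\tau$. Since $H1=1$, it follows that $b=1+O(\tau)$, and the first bound in (7) follows. The pointwise bound on $S$ comes from $g\le C\epsilon^{-d/2}$ and Lemma 1(a).

For the second bound in (7), let $\|f\|_{C^4}\le1$. By Lemma 1(b),

$$p^{-2}G(pf)=f/p+\tfrac\tau2\,p^{-2}(\Delta+\omega)(pf)+O(\tau^2).$$

The first term is bounded in $C^4$, and the coefficient of $\tau$ is bounded in $C^2$. Apply $G$, use Lemma 1(b) again, and multiply by $p$:

$$Pf=f+\tfrac\tau2\big[p\Delta(f/p)+p^{-1}\Delta(pf)+2\omega f\big]+O(\tau^2).$$

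The terms $\mp2\langle\nabla\ell,\nabla f\rangle$ in the bracket cancel, leaving

$$Pf=f+\tau(\Delta f+\kappa f)+O(\tau^2),\qquad\kappa=|\nabla\ell|^2+\omega\in C^3. \tag{9}$$

Taking $f=1$ gives $b=1-\tau\kappa/2+O(\tau^2)$. Also $P(\kappa f)=\kappa f+O(\tau)$, by two uses of the first expansion in Lemma 1(b). Hence

$$Sf=bP(bf)=Pf-\tau\kappa f+O(\tau^2)=f+\tau\Delta f+O(\tau^2).$$

The function $Hf$ has the same expansion, because $\|\partial_t^2e^{t\Delta}f\|_\infty\le\|\Delta^2f\|_\infty$. ∎

### B.2. Facts for Part 2

Define $\delta>0$ by

$$\delta^{d+2}\epsilon^d=\zeta^2=\frac{\log m}{m}. \tag{10}$$

For positive quantities, $X\approx Y$ means $X=(1+O(\delta))Y$. When $\delta$ is small, this relation is preserved by a bounded number of products, quotients and square roots. It is also preserved by arbitrary sums and integrals of positive terms.

**Proposition 2.** *Let $\epsilon$ and $\delta$ be small. With probability at least $1-Cm^{-2}$ there is a symmetric kernel $A$ with the following properties.*

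(a) *$A(x,y)\approx S(x,y)$ for all $x,y$. In particular, $\|A-S\|\le C\delta$.*

(b) *The operator $A$ on $L^2$ is unitarily equivalent to $D^{-1/2}WD^{-1/2}\oplus0$.*

(c) *If $\widehat T\widehat u=\mu\widehat u$ with $\mu\ge1/2$ and $\|\widehat u\|_2=1$, then there is $v$ with $Av=\mu v$, $\|v\|_2=1$ and $\|\widehat u-v\|_\infty\le C(\epsilon+\delta)\|v\|_\infty$.*

*Proof.* **[Step 1] Counting.** Let $h=\epsilon\delta$, so that $mh^d\delta^2=\log m$. Partition $M$ into the Voronoi cells of a maximal $h$-separated set, for the geodesic distance. Each cell has diameter at most $2h$ and contains a ball of radius $h/2$, so its volume is at least $ch^d$. There are thus at most $Ch^{-d}\le Cm$ cells.

Since $n\ge m$, the expected numbers of data points and of landmarks in a cell are both at least $c\delta^{-2}\log m$. Apply Chernoff's bound with $s$ a large constant times $\delta$, so that each count fails with probability at most $2m^{-3}$. With probability at least $1-Cm^{-2}$, every cell $U$ satisfies

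$$\frac{\#\{j:x_j\in U\}}n\approx\int_Up\,dV,\qquad \frac{\#\{k:y_k\in U\}}m\approx\int_Up_Y\,dV. \tag{11}$$

The rest of the argument is deterministic.

**[Step 2] The kernel.** Call a positive function $\phi$ *slow* if $\phi(x)\approx\phi(x')$ whenever $x,x'$ lie in the same cell. For such points,

$$|\log g(x,z)-\log g(x',z)|\le\frac{2\operatorname{diam}(M)\,|x-x'|}{\epsilon}\le C\delta.$$

So $g$ is slow in each variable, uniformly in the other. The density $p$ is slow, and hence so are $P$, $b$ and $S$ in each variable.

By (11), the average of a slow function over either sample is $\approx$ its integral against the corresponding density. Apply this first to the landmarks, using (1), and then to the data. For all $x,y\in M$ we get

$$\widehat K(x,y)\approx\frac{c_0P(x,y)}{p(x)p(y)},\qquad \widehat d(x)\approx\frac{c_0}{p(x)b(x)^2}. \tag{12}$$

Divide each cell into measurable pieces of equal volume, one for each data point it contains. Let $U_j$ be the piece assigned to $x_j$, and $|U_j|$ its volume. These pieces partition $M$, and (11) gives

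$$n|U_j|\approx1/p(x_j). \tag{13}$$

Define

$$A(x,y)=\frac{\widehat K(x_i,x_j)}{n\sqrt{\widehat d(x_i)\,\widehat d(x_j)\,|U_i|\,|U_j|}}\qquad\text{for }x\in U_i,\ y\in U_j.$$

Substituting (12) and (13) gives $A(x,y)\approx S(x_i,x_j)\approx S(x,y)$, which is (a). In the orthonormal system $|U_j|^{-1/2}\mathbf 1_{U_j}$, the matrix of $A$ is $D^{-1/2}WD^{-1/2}$, and $A$ vanishes on the orthogonal complement. This is (b).

**[Step 3] The eigenfunctions.** Given $\widehat u$, set

$$v=\widehat u(x_j)\Big(\frac{\widehat d(x_j)}{c_0n|U_j|}\Big)^{1/2}\quad\text{on }U_j.$$

Its coordinate vector in the system above is a multiple of $D^{1/2}(\widehat u(x_j))_j$, so $Av=\mu v$. By (12), (13) and $b=1+O(\epsilon)$, we have $\widehat u(x_j)=(1+O(\epsilon+\delta))v(y)$ for $y\in U_j$.

The eigenvalue equation for $\widehat u$ reads

$$\mu\widehat u(x)=\sum_j\int_{U_j}\frac{\widehat K(x,x_j)}{n|U_j|\,\widehat d(x)}\,\widehat u(x_j)\,dV(y).$$

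For $y\in U_j$ the fraction is $\approx b(x)^2P(x,y)$, so it equals $(1+O(\epsilon+\delta))A(x,y)$. Subtracting $\mu v=Av$ gives, pointwise,

$$|\widehat u-v|\le C(\epsilon+\delta)\,A|v|.$$

Since $\|A\|\le C$, we obtain $\|\widehat u-v\|_r\le C(\epsilon+\delta)\|v\|_r$ for $r=2,\infty$. The case $r=2$ shows that $\|v\|_2=1+O(\epsilon+\delta)$. Replacing $v$ by $v/\|v\|_2$ proves (c). ∎

### B.3. Facts for Part 3

Put

$$\nu_i=e^{-\tau\lambda_i},\qquad\rho=\epsilon\Lambda^{\alpha+2}+\delta/\epsilon.$$

**Proposition 3.** *Let $A$ be as in Proposition 2, and let $\epsilon\Lambda^{\alpha+2}$ be small. Then for all $i\le K$,*

$$|\mu_i-\nu_i|\le C\tau\rho\qquad\text{and}\qquad\mu_i\ge1/2. \tag{14}$$

*Suppose also that $\delta\le\epsilon$, that $\lambda_i$ is simple, and that $Av=\mu_iv$ with $\|v\|_2=1$ and $\langle v,u_i\rangle\ge0$. Then*

$$\|v-u_i\|_\infty\le C\Lambda^\alpha\rho/\gamma. \tag{15}$$

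*Proof.* **[Step 1] Eigenvalues.** Let $L=2(C_1+1)\Lambda$, with $C_1$ from (7). By the smallness assumption, $\tau L\le1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_j:\lambda_j\le L\}$, and put

$$Q=I-\Pi,\qquad E=S-H,\qquad H'=H+QEQ.$$

We have $S-H'=E\Pi+\Pi EQ$, and $E$ is self-adjoint. So (5) and (7) give $\|S-H'\|_{\rm op}\le2\|E\Pi\|_{\rm op}\le C\tau^2\Lambda^{\alpha+2}$. Together with Proposition 2(a) and Schur's test, this yields

$$\|A-H'\|_{\rm op}\le C\tau\rho. \tag{16}$$

The operator $H'$ equals $H$ on the range of $\Pi$ and preserves the range of $Q$. For a unit vector $f$ in the latter,

$$\langle H'f,f\rangle\le e^{-\tau L}+C_1\tau\le1-\tfrac12\tau L+C_1\tau\le1-\tau\Lambda\le e^{-\tau\Lambda}.$$

Since $\Lambda>\lambda_K$, the $K$ largest eigenvalues of $H'$ are exactly $\nu_1,\dots,\nu_K$. Min–max and (16) give the first claim in (14). The second follows because $\tau\Lambda$ and $\tau\rho$ are small.

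**[Step 2] The $L^2$ bound.** This is the usual Davis–Kahan argument. On $u_i^\perp$, every spectral value of $H'$ is either at most $e^{-\tau\Lambda}$, or equal to some $e^{-\tau\lambda_j}$ with $j\ne i$ and $\lambda_j\le L$. We have $\Lambda-\lambda_i\ge\gamma$, $|\lambda_j-\lambda_i|\ge\gamma$ and $\tau L\le1$. So all these values are at distance at least $\tau\gamma/e$ from $\nu_i$.

By (14) and (16), $\|(H'-\nu_i)v\|_2\le C\tau\rho$. The component of $v$ orthogonal to $u_i$ therefore has norm at most $C\rho/\gamma$. Since $v$ and $u_i$ are unit vectors with $\langle v,u_i\rangle\ge0$, the error $w=v-u_i$ satisfies

$$\|w\|_2\le C\rho/\gamma. \tag{17}$$

**[Step 3] The $L^\infty$ bound.** The function $w$ is bounded, because $v=Av/\mu_i$ is a step function. The two eigenvalue equations give

$$Hw-w=(\mu_i-1)w+(H-A)w+(\mu_i-\nu_i)u_i+(H-A)u_i.$$

As $\delta\le\epsilon$, we have $\rho\le2$, $|\mu_i-1|\le C\tau\Lambda$ and $\|H-A\|\le C\tau$. By (5), (7) and Proposition 2(a),

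$$\|u_i\|_\infty\le C\Lambda^\alpha,\qquad \|(H-A)u_i\|_\infty\le C\tau^2\Lambda^{\alpha+2}+C\delta\Lambda^\alpha\le C\tau\Lambda^\alpha\rho.$$

Thus, for a constant $C_2\ge1$,

$$\|Hw-w\|_\infty\le C_2\tau\big(\Lambda\|w\|_\infty+\Lambda^\alpha\rho\big).$$

Take $N=\lfloor1/(2C_2\tau\Lambda)\rfloor$. Since $\tau\Lambda$ is small, $1/(4C_2\Lambda)\le N\tau\le1/(2C_2\Lambda)$. Now use the telescoping identity

$$w=H^Nw+\sum_{k=0}^{N-1}H^k(w-Hw).$$

With $\|H\|=1$ and (6), it gives

$$\|w\|_\infty\le C\Lambda^\alpha\|w\|_2+\tfrac12\|w\|_\infty+\tfrac12\Lambda^{\alpha-1}\rho.$$

Absorb the middle term into the left side and insert (17). This proves (15). ∎

### B.4. Completion of the proof of Theorem 1

Constants may now depend on $\mathcal K$. Since $2\alpha+2=d/2+4$, conditions (2) and definition (10) give

$$\Lambda^{2\alpha+2}/\gamma\le\mathcal K\epsilon^{-1/4},\qquad \epsilon\Lambda^{\alpha+2}\le\mathcal K\epsilon^{3/4},\qquad \delta\le\epsilon^{d/(d+2)}. \tag{18}$$

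So Propositions 1–3 apply once $\epsilon_0$ is small, independently of $K$. We work on the event of Proposition 2.

If $\delta>\epsilon^2$, then (10) gives $\delta^2\epsilon^{3d}\le\zeta^2$. Hence in all cases

$$\delta/\epsilon\le\epsilon+\zeta\epsilon^{-3d/2-1}. \tag{19}$$

By (14),

$$|\widehat\lambda_i-\lambda_i|\le\frac{|\mu_i-\nu_i|}\tau+\Big|\frac{1-e^{-\tau\lambda_i}}\tau-\lambda_i\Big|\le C\rho+\tau\Lambda^2\le C\rho.$$

With (18) and (19), this is (3).

Now let $\lambda_i$ be simple. Since $\mu_i\ge1/2$, Proposition 2(c) associates an eigenfunction $v$ of $A$ with $\widehat u_i$. Changing the signs of both if necessary, assume that $\langle v,u_i\rangle\ge0$.

*Case $\delta\le\epsilon$.* Proposition 2(c), (15) and $\rho\ge\epsilon$ give

$$\|\widehat u_i-u_i\|_\infty\le C\|v-u_i\|_\infty+C\epsilon\|u_i\|_\infty\le\frac{C\Lambda^\alpha\rho}\gamma\le\frac{C\Lambda^{2\alpha+2}}\gamma\Big(\epsilon+\frac\delta\epsilon\Big).$$

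With (18) and (19), this is (4).

*Case $\delta>\epsilon$.* Here (10) gives $\zeta>\epsilon^{d+1}$, so $\zeta\epsilon^{-3d/2-1}\ge\epsilon^{-d/2}$, and a crude bound suffices. Since $v=Av/\mu_i$ and $A(x,y)\le C\epsilon^{-d/2}$, Proposition 2(c) gives $\|\widehat u_i\|_\infty\le C\|v\|_\infty\le C\epsilon^{-d/2}$. Also $\|u_i\|_\infty\le C\Lambda^\alpha\le C\epsilon^{-1/4}$. Therefore

$$\|\widehat u_i-u_i\|_\infty\le C\epsilon^{-d/2}\le C\zeta\epsilon^{-3d/2-1},$$

which implies (4). ∎
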